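# The Exact Communication Cost of Aggregating Heterogeneous Gradients in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantizers for distributed learning are designed to minimize the error in the aggregated gradient. The smallest possible error is known when the clients' gradients are independent or positively correlated. With heterogeneous data, however, gradients partly cancel. The problem then becomes distributed compression of a sum of negatively correlated sources, whose rate–distortion function has remained unknown even for two Gaussian sources. In this paper, we determine it exactly, at every distortion, for $N$ equicorrelated sources with correlation $-\rho$ in three cases: all $\rho\le 1/N$ once $N$ exceeds an absolute constant, all sufficiently small $\rho\le 1/N$ for every $N$, and all $\rho\le 1/3$ for $N=2$. The optimal scheme discards a fraction of the coordinates and quantizes the rest separately at each client. For large $N$ and the remaining correlations $1/N<\rho<1/(N-1)$, we show that lattice coding is optimal to within $O(1/\log N)$ bits per client and coordinate. The results are minimax over all gradient laws with the given covariance, including heavy-tailed ones, and the lower bounds hold for arbitrary vector quantizers.

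## I. Introduction

In distributed stochastic gradient descent (SGD), each of $N$ clients sends a gradient to a server in every round, and the server uses only their average. Quantization reduces this traffic to a few bits per coordinate [2], [3]. Yan et al. [1] observed that gradient coordinates are heavy-tailed. They modeled the coordinates as i.i.d. with a power-law tail and tuned a truncated scalar quantizer to minimize the aggregation error in the convergence bound. This leaves a basic question: how small can that error be, over all encoders and decoders?

The answer depends on how the clients' gradients are related. For positively correlated Gaussian gradients, it follows from the solution of the CEO problem [5], [6]; see [4] for the application to learning and [7] for general two-source results. There, separate quantization followed by random binning, the Berger–Tung scheme [12], is optimal.

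Heterogeneous data lead to the opposite sign. Near a stationary point the local gradients stay large while their average becomes small, so they are negatively correlated. Following Körner and Marton [8], Krithivasan and Pradhan [9] showed that lattice codes can then beat Berger–Tung coding by decoding the sum alone. Wagner [10] improved their scheme and proved a constant-gap result. For two sources, Yang and Xiong [11] determined the sum rate within 1.18 bits. They also proved that Berger–Tung coding is optimal when the two weights in the sum are sufficiently unequal and the distortion is large. To our knowledge, no matching converse has been published for the equally weighted sum at any negative correlation.

In this paper, we prove such a converse. Our main contributions are the following.

(1) For all large $N$, we find the exact rate–distortion function for every correlation in $[-1/N,0)$. This is a fraction $1-1/N$ of the possible negative correlations. The formula holds for every $N$ if the correlation is also below an absolute constant in magnitude (Theorem 1).

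(2) For the two-source problem of [9]–[11] with equal weights, we find the minimum sum rate at every distortion for correlations of magnitude up to $1/3$ (Theorem 2).

(3) For the remaining correlations, we show that lattice coding is asymptotically optimal as $N$ grows, uniformly in the correlation and the distortion (Theorem 3).

## II. Problem Formulation

The clients minimize a $\nu$-smooth objective $F$ by the update $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta\hat{\boldsymbol g}_t$. Here $\hat{\boldsymbol g}_t$ is the server's estimate of the average $\bar{\boldsymbol g}_t$ of the local stochastic gradients. For $\eta\le1/\nu$, the descent inequality used in [1] gives
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla F(\boldsymbol\theta_t)\|^2\le\frac{2[F(\boldsymbol\theta_0)-\inf F]}{T\eta}+\frac2T\sum_{t<T}\Big(\mathbb E\|\bar{\boldsymbol g}_t-\nabla F(\boldsymbol\theta_t)\|^2+\mathbb E\|\hat{\boldsymbol g}_t-\bar{\boldsymbol g}_t\|^2\Big).
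$$
Compression enters only through the last term. We study that term in one round, with local gradients $\boldsymbol g^{(1)},\dots,\boldsymbol g^{(N)}\in\mathbb R^d$ and $N\ge2$.

**Assumption 1 (Gradient model).** The vectors $(g^{(1)}_\ell,\dots,g^{(N)}_\ell)$, $\ell=1,\dots,d$, are i.i.d. and centered. Their entries have a common finite positive variance and common pairwise correlation $-\rho$, where $0<\rho<1/(N-1)$. These two parameters are known, and the law is otherwise arbitrary.

The power-law tails of [1] have finite variance and are therefore allowed. We measure heterogeneity by
$$
H=\frac{1+\rho}{1-(N-1)\rho}=\frac{\mathbb E\|\boldsymbol g^{(1)}-\bar{\boldsymbol g}\|^2}{(N-1)\,\mathbb E\|\bar{\boldsymbol g}\|^2}.
$$
Uncorrelated clients have $H=1$. The conditions $\rho\le1/N$ and $H\le N+1$ are equivalent. They say that a single gradient is no larger in mean square than the sum of all $N$.

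**Definition 1 (Optimal rate).** In a code of rate $b$, client $i$ maps $\boldsymbol g^{(i)}$ to one of at most $2^{bd}$ messages, and the server maps the $N$ messages to $\hat{\boldsymbol g}$. All parties may use shared randomness. For $0<D<1$, let $b_{\rm opt}(D)$ be the infimum of the rates of code sequences that satisfy
$$
\limsup_{d\to\infty}\frac{\mathbb E\|\hat{\boldsymbol g}-\bar{\boldsymbol g}\|^2}{\mathbb E\|\bar{\boldsymbol g}\|^2}\le D
$$
for every law in Assumption 1.

Our lower bounds use only the Gaussian law and the total number of bits. They therefore also determine the classical Gaussian sum rate, which equals $Nb_{\rm opt}(D)$.

## III. Quantizers for Heterogeneous Gradients

### A. Two-Stage Quantizers

**Rotation and selection.** All clients apply the same random rotation and keep the same fraction of the coordinates. The server estimates the discarded coordinates by zero. If the retained coordinates are coded at distortion $D'\le D$, the fraction needed is $(1-D)/(1-D')$.

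**Quantization.** The retained coordinates are coded by one of two known Gaussian schemes.

The Berger–Tung scheme [12] achieves sum rate $I(X;U)$ and the distortion of the best estimate from $U$. Here $X=(X_1,\dots,X_N)$ is the source, and each $U_i$ is $X_i$ plus independent Gaussian noise. With equal noise variances, the rate per client is
$$
b_0(D)=\frac12\log_2\frac1D+\frac{N-1}{2N}\log_2\big[1+(H-1)(1-D)\big].\tag{1}
$$
Omitting the binning step increases this by at most $(\log_2H)/(2N)$.

The lattice scheme [9, Sections 3 and 4] achieves all rate tuples with $\sum_i4^{-b_i}\le D$. Its rate per client is $\frac12\log_2(N/D)$ for every $H$.

### B. Performance Analysis

Optimizing the retained fraction gives
$$
\boxed{b_{\rm sep}(D)=\min_{0<D'\le D}\frac{1-D}{1-D'}\,b_0(D')}\qquad
\boxed{b_{\rm lat}(D)=\min_{0<D'\le D}\frac{1-D}{1-D'}\cdot\frac12\log_2\frac N{D'}}\tag{2}
$$
We set both to zero for $D\ge1$. The second derivative of $b_0$ is decreasing and $b_0(1)=0$. Hence $b_{\rm sep}$ is the lower convex envelope of $b_0$. It equals $b_0$ when $H\le1+\sqrt{N/(N-1)}$.

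**Lemma 1 (Achievability for arbitrary tails).** *Under Assumption 1, $b_{\rm opt}(D)\le\min\{b_{\rm sep}(D),b_{\rm lat}(D)\}$.*

This is an instance of the known principle that Gaussian sources are the hardest to compress [13]. A short proof is in Appendix A.

## IV. The Optimal Rate

### A. Separate Quantization

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, for all $N\ge2$, $0<\rho\le\min\{c_0,1/N\}$ and $0<D<1$,*
$$
\boxed{b_{\rm opt}(D)=b_{\rm sep}(D).}
$$
*In particular, for $N\ge1/c_0$ this holds throughout $1<H\le N+1$. For Gaussian gradients, the lower bound holds in every dimension $d$.*

For large $N$, the range of $H$ is nearly the largest possible. Letting $D\to0$ in (1) and (2) shows that lattices are strictly better at small distortion as soon as
$$H>N^{N/(N-1)}=N+\ln N+o(1).$$

We have not optimized $c_0$. For two clients, the same method gives an explicit range.

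**Theorem 2.** *For $N=2$, $0<\rho\le1/3$ and $0<D<1$,*
$$
2b_{\rm opt}(D)=\frac12\log_2\frac{1+\rho-2\rho D}{(1-\rho)D^2}.
$$

Equivalently, this is the minimum sum rate for reproducing the difference of two unit-variance Gaussian sources of correlation $\rho$ with mean squared error $2(1-\rho)D$.

### B. Lattice Quantization

**Theorem 3.** *There are absolute constants $N_0$ and $C$ such that, for $N\ge N_0$, $H\ge N+1$ and $0<D<1$,*
$$
0\le b_{\rm lat}(D)-b_{\rm opt}(D)\le\frac{\log_2N}{2N}+C\min\Big\{D,\frac1{\ln N}\Big\}.
$$

Theorems 1 and 3 together cover every negative correlation for large $N$. At small distortion, heterogeneity costs each client about $\frac12\log_2\min\{H,N\}$ extra bits per coordinate.

### C. Idea of the Converse

We show that any decoder for the sum can be turned into decoders for the individual gradients. The sources are represented as increments of a Brownian bridge, with one spare interval left over. The server can simulate the clients outside a set $S$ from a noisy version of the partial sum over $S$, provided the noise fits in the spare interval. When $\rho\le1/N$, another client's entire gradient fits there. Knowing the sum over $k$ clients, the server can therefore estimate the sum over $k-1$ of them, and so estimate the $k$-th gradient.

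To make this exact, we split the decoder's error into single-client terms and an interaction term. We then show that interactions never help a code by as much as they cost it.

Lossless converses that compare the sum with a single source appear in [14], and estimation-theoretic converses for multiterminal coding appear in [19]. We use the I-MMSE relation [15]. Projection onto additive functions is familiar from proofs of Fisher information inequalities [16].

## V. Numerical Comparison

The table gives bits per client and coordinate for $N=2$ and $\rho=1/3$. The cut-set bound is $\max\{\frac12\log_2\frac{1+\rho}{2D},\frac14\log_2\frac1D\}$.

| $D$ | Cut-set bound | Optimum (Theorem 2) | $b_{\rm lat}$ |
|---|---|---|---|
| 0.5 | 0.250 | 0.646 | 0.966 |
| 0.1 | 1.368 | 1.892 | 2.161 |
| 0.01 | 3.029 | 3.570 | 3.822 |

## VI. Conclusion

We determined the communication needed to aggregate negatively correlated gradients with arbitrary finite-variance tails. With many clients, separate quantization is exactly optimal as long as one gradient is no larger in mean square than the sum. Beyond that point, lattices are asymptotically optimal. We do not prove the formula on the whole range $\rho\le1/N$ for small $N$, and Theorem 3 leaves a vanishing gap. Our lower bounds concern the aggregation error in one round, not the complexity of a whole optimization run.

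## Appendix

Below, $C$ denotes an absolute constant that may change from line to line. For a scalar random variable, $\|\cdot\|$ is its $L^2$ norm. Variances and correlations of Gaussian vectors are per coordinate.

We use the Hermite expansion [17]. The degree-$m$ component of a function of a Gaussian family is a symmetric $m$-tensor. Conditioning on a subspace with orthogonal projection $P$ acts on it as $P^{\otimes m}$. In particular, if $Y'$ has correlation $r$ with $Y$, conditioning on $Y'$ multiplies the norm of a degree-$m$ function of $Y$ by $|r|^m$.

### A. Proof of Lemma 1

Take any rate above the claimed minimum. By Section III and time sharing, there is a Gaussian code of some fixed length $m$ with this rate and distortion at most $D$.

Let $G$ be the $N\times d$ gradient matrix, $K$ the covariance of its columns, and $O$ a Haar orthogonal matrix. Given $G$, the matrix $GO$ has the law of $(GG^\top/d)^{1/2}\sqrt d\,O_N$, where $O_N$ consists of the first $N$ rows of $O$. By the law of large numbers, $GG^\top/d\to K\succ0$. Any $m$ columns of $\sqrt d\,O_N$ converge in total variation to standard Gaussian columns [18]. Hence any $m$ columns of $GO$ converge in total variation to i.i.d. $\mathcal N(0,K)$ columns.

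Each column of $GO$ has covariance exactly $K$, so its squared entries are uniformly integrable. The fixed decoder takes finitely many values, so its distortion converges to the Gaussian value. Apply it to consecutive blocks of $m$ columns, estimate the fewer than $m$ leftover coordinates by zero, and rotate back. ∎

### B. Preliminaries for Theorems 1 and 2

Throughout, the source is Gaussian and $\rho\le1/N$.

**The bridge.** Put $x=(H-1)/N\in(0,1]$, so that $\rho=x/(H-x)$. Take a $d$-dimensional Brownian bridge on $[0,H]$. Divide this interval into $N$ intervals of length $x$ and a spare interval of length 1. Let $X_i$ be the increment over the $i$-th interval, and $B_u$ the increment over the first $u$ units of the spare interval. Then
$$\operatorname{Cov}(X_i,X_j)=x\mathbf 1_{i=j}-x^2/H,$$
so $X=(X_1,\dots,X_N)$ is the source up to scale.

Write $T_S=\sum_{i\in S}X_i$ and $T_k=T_{[k]}$. The target is $Z=T_N=-B_1$, with variance $v=Nx/H$. For a nonempty proper subset $S$, put $s=|S|x$. Gaussian conditioning gives the following facts.

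- **(B1)** Given $(X_S,B_u)$, the law of $X_{S^c}$ depends only on $T_S+B_u$.
- **(B2)** $\mathbb E[T_S\mid T_S+B_u]=\frac s{s+u}(T_S+B_u)$, with error variance $\frac{su}{s+u}$.
- **(B3)** Given $B_1$, the variable $B_u$ is independent of $X$. Given $X_S$, the squared correlation of $B_u$ and $B_1$ is $c=\frac{u(H-s-1)}{H-s-u}\le u$.
- **(B4)** For $i\notin S$, the regression of $X_i$ on $X_S$ uses only $T_S$. Its squared correlation is $\varrho_S^2=\frac{\rho s}{H-s}\le\frac x{1+x}\le\frac12$.

**The code.** Since $b_{\rm sep}$ is convex and nonincreasing, we may condition on the shared randomness and treat a deterministic code. We may also take the decoder to be $V=\mathbb E[Z\mid\text{messages}]$. Rotate all sources by a common orthogonal matrix so that $\operatorname{Cov}(V)$ is diagonal, with entries $v(1-D_\ell)$. The normalized distortion is then the average of the $D_\ell\in(0,1]$.

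Next, assign the encoders to the clients by an independent uniform permutation $\pi$. Let $M$ consist of $\pi$ and the messages, so that $V=\mathbb E[Z\mid M]$ and $I(X;M)\le Nbd\ln2$. The covariance of $V$ given $\pi$ is the same diagonal matrix for every $\pi$. All Hermite expansions below are taken for fixed $\pi$, and norms include the average over $\pi$.

For $2\le k\le N$ and $0<\tau<(1-1/k)x$, let $\mathcal L$ consist of $T_k$, $X_{k+1},\dots,X_N$, and an observation of $X_k$ in independent Gaussian noise. Choose that noise so that
$$\xi=X_k-\hat X,\qquad\hat X=\mathbb E[X_k\mid\mathcal L],$$
has variance $\tau$. This is possible because $\operatorname{Var}(X_k\mid T_k,X_{>k})=(1-1/k)x$. Define
$$
J_{k,\ell}=\int_0^{(1-1/k)x}\big\|\mathbb E[\xi_\ell\mid M,\mathcal L]\big\|^2\,\frac{d\tau}{\tau^2}.
$$

**Lemma 2.** $\;2I(X;M)\ge\sum_{\ell}\big[\ln(1/D_\ell)+\sum_{k=2}^NJ_{k,\ell}\big]$.

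*Proof.* The chain rule gives
$$I(X;M)=I(Z;M)+\sum_{k=2}^NI(X_k;M\mid T_k,X_{>k}).$$
The Gaussian maximum-entropy bound gives $2I(Z;M)\ge\sum_\ell\ln(1/D_\ell)$.

Let $Y$ be the noisy observation of $X_k$, at signal-to-noise ratio $\gamma$. Conditionally on $(T_k,X_{>k})$,
$$I(X_k;M)\ge I(Y;M)=I(X_k;Y)-I(X_k;Y\mid M).$$
By the I-MMSE relation $\frac{d}{d\gamma}I=\frac12\mathrm{mmse}$ [15], the right side has derivative $\frac12\sum_\ell\|\mathbb E[\xi_\ell\mid M,\mathcal L]\|^2$. Since $1/\tau-\gamma$ is constant, integrating over $\gamma\in(0,\infty)$ proves the claim. ∎

By Lemmas 1 and 2 and Jensen's inequality, both theorems follow once we show, for each $\ell$,
$$
\ln(1/D_\ell)+\sum_{k=2}^NJ_{k,\ell}\ge(2N\ln2)\,b_{\rm sep}(D_\ell).\tag{3}
$$
This is trivial when $D_\ell=1$, so fix $\ell$ with $D_\ell<1$. We bound $J_{k,\ell}$ using Cauchy–Schwarz: if $\xi_\ell+\zeta$ is a function of $(M,\mathcal L)$ and $\mathbb E[\xi_\ell\zeta]=0$, then
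$$
\frac{\|\mathbb E[\xi_\ell\mid M,\mathcal L]\|^2}{\tau^2}\ge\frac1{\tau+\|\zeta\|^2}.\tag{4}
$$

**The decoder's error.** Put
$$W=\frac{V_\ell}{1-D_\ell}-Z_\ell,\qquad w=\|W\|^2=\frac{vD_\ell}{1-D_\ell},\qquad q=\frac wN.$$
Then $\mathbb E[W\mid\pi]=0$ and $\mathbb E[WZ\mid\pi]=0$. In this notation,
$$
(2N\ln2)\,b_0(D_\ell)=\ln(1/D_\ell)+(N-1)\ln(1+x/q).\tag{5}
$$

Project $W$ onto sums of centered single-client functions:
$$
W=\sum_{i=1}^N\varphi_i(\pi,X_i)+R,\qquad\mathbb E[\varphi_i\mid\pi]=0,\qquad\mathbb E[R\mid\pi,X_i]=0\ \text{ for all }i.
$$
Such sums satisfy $\|\sum_i\varphi_i\|^2\ge(1-(N-1)\rho)\sum_i\|\varphi_i\|^2$. They therefore form a closed space, and the decomposition is unique. By uniqueness, it is symmetric under relabeling the clients together with $\pi$. The interaction $R$ has no components of degree below two.

Let $a_m$ be the squared norm of the degree-$m$ component of $\varphi_1$. Set
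$$\varepsilon=\|R\|^2,\qquad a=\sum_{m\ge1}a_m,\qquad a'=\mathbb E[\varphi_1\varphi_2],\qquad\lambda=\sum_{m\ge1}\frac{a_m}{m+1}.$$

Write the linear part of $\varphi_i$ as $\langle\beta_i(\pi),X_i\rangle$. The identity $\mathbb E[WZ\mid\pi]=0$ gives $\sum_i\beta_i=0$. By symmetry, $\mathbb E\beta_i=0$ and $\mathbb E\langle\beta_1,\beta_2\rangle\le0$. Thus $\mathbb E[\varphi_i\xi_\ell]=0$, and degree one contributes nonnegatively to $a'$. Degree $m$ contributes at least $-\rho^ma_m$. From $a+(N-1)a'=(w-\varepsilon)/N$ and $N\rho\le1$, we obtain
$$
a\le\frac{2w}N,\qquad a-a'\le q-\frac\varepsilon N+\sum_{m\ge2}\rho^{m-1}a_m\le q-\frac\varepsilon N+3\rho\lambda.\tag{6}
$$

**Simulating clients.** Define
$$R_S=\mathbb E[R\mid\pi,X_S],\qquad r_{S,u}(\pi,X_S,B_u)=\mathbb E[R\mid\pi,X_S,B_u]-R_S.$$

**Lemma 3.** *Let $S$ be nonempty and proper, and let $0<u\le1$. Suppose $(X,\tilde B)$ is jointly Gaussian, i.i.d. across coordinates and independent of $\pi$, and $(X_S,\tilde B)$ has the law of $(X_S,B_u)$. Put $r=r_{S,u}(\pi,X_S,\tilde B)$.*

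*(i) The variable $T_{S,\ell}+\sum_{i\in S}\varphi_i+R_S+r$ is a function of $(M,T_S+\tilde B)$. This also holds with $\tilde B=0$ and $r=0$, in which case $S=[N]$ is allowed.*

*(ii) $\mathbb E[r\mid\pi,X_S]=0$, and $r$ and $R_S$ have no components of degree below two. Moreover, $\|R_S\|^2\le\varepsilon|S|/(N-1)$.*

*(iii) Let $\Delta=\varepsilon u$. If $|S|=1$, we may instead take $\Delta=\varepsilon(3u/N+u^2)$. Then, for $i\notin S$,*
$$
\|r\|^2\le\Delta,\qquad(\mathbb E[\varphi_ir])^2\le4\Delta\sum_ma_m\Big(\frac{3+u}4\Big)^m.
$$

*Proof.* (i) Condition the identity $V_\ell/(1-D_\ell)=\sum_i(X_{i,\ell}+\varphi_i)+R$ on $(\pi,X_S,B_u)$. By (B1), the left side becomes a function of $\pi$, the messages from $S$, and $T_S+B_u$. Each term with $i\notin S$ becomes a function of $(\pi,T_S+B_u)$. The resulting identity involves only $(\pi,X_S,B_u)$, so it remains true with $\tilde B$ in place of $B_u$. The same argument applies at $u=0$, and the case $S=[N]$ is the original identity.

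(ii) The first claims follow from the definition, since conditioning preserves degree. Let $P_S$ project onto the span of $X_S$ within the $N$-dimensional span of $X$; it acts in the same way on each of the $d$ coordinates. The average of $P_S$ over sets of size $j$ commutes with permutations. It is therefore scalar on $Z$ and on the $(N-1)$-dimensional complement of $Z$. On $Z$ it equals $j/(N(H-s))\le j/N$. On the complement it is at most $j/(N-1)$, because its trace is $j$. The bound follows from $P_S^{\otimes m}\preceq P_S\otimes I^{\otimes(m-1)}$ and symmetry.

(iii) Expand $\mathbb E[R\mid\pi,X_S,B_1]-R_S=\sum_{j\ge1}r^{(j)}$ by degree $j$ in the normalized innovation of $B_1$ given $X_S$. Then $\sum_j\|r^{(j)}\|^2\le\varepsilon$. By (B3), $r=\sum_jc^{j/2}r^{(j)}$, where each $r^{(j)}$ is now evaluated at the normalized innovation $\tilde G$ of $\tilde B$. Thus
$$\|r\|^2=E(c),\qquad\text{where }E(y):=\sum_{j\ge1}y^j\|r^{(j)}\|^2\le\varepsilon y\ \text{ for }0\le y\le1.$$

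Suppose $S=\{k\}$. The component of $r^{(1)}$ of total degree $m\ge2$ has exactly one tensor factor orthogonal to $X_k$. At least one of its first two factors therefore lies along $X_k$. So the projection that extracts it from $R$ is at most
$$(P_k\otimes I+I\otimes P_k)\otimes I^{\otimes(m-2)}.$$
The operator $\sum_kP_k$ has the spectrum of the correlation matrix, so its norm is $1+\rho\le3/2$. Summing over $k$ and using symmetry gives $\|r^{(1)}\|^2\le3\varepsilon/N$. Hence $E(y)\le\varepsilon(3y/N+y^2)$. Since $c\le u$, the bound on $\|r\|^2$ follows for both choices of $\Delta$.

For the cross term, let $\Pi_j$ project onto functions of $(\pi,X_S,\tilde G)$ of degree $j$ in $\tilde G$. The squared correlation of $X_i$ with $\tilde G$ is at most $1-\varrho_S^2$. By the binomial theorem, for $\hat c\in[c,1]$,
$$\sum_j\hat c^{\,j}\|\Pi_j\varphi_i\|^2\le\sum_ma_m\big[\varrho_S^2+\hat c(1-\varrho_S^2)\big]^m.$$
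Cauchy–Schwarz now gives
$$
(\mathbb E[\varphi_ir])^2\le E(c/\hat c)\sum_ma_m\big[\varrho_S^2+\hat c(1-\varrho_S^2)\big]^m.\tag{7}
$$
Take $\hat c=(1+u)/2$. Then $c/\hat c\le2u$, so $E(c/\hat c)\le4\Delta$. By (B4), the bracket is at most $(3+u)/4$. ∎

**Three statistics.** Fix $k$, put $\alpha=1/k$, and write $\tau=(1-\alpha)xz$ with $0<z<1$. Let $\hat T=T_k-\hat X=\mathbb E[T_{k-1}\mid\mathcal L]$. With $s=(k-1)x$, define $u$ and $t$ by $\frac{xu}{x+u}=\frac{st}{s+t}=\tau$. Then
$$u\le\frac{xz}{1-z},\qquad t\le xz\le1.$$
Set
$$B'=\frac{x+u}x\hat X-X_k,\qquad B''=\frac{s+t}s\hat T-T_{k-1}.$$

By (B2), $(X_k,B')$ has the law of $(X_k,B_u)$ whenever $u\le1$. Likewise, $(T_{k-1},B'')$ has the law of $(T_{k-1},B_t)$. The deviations $X_j-T_{k-1}/(k-1)$, $j<k$, are independent of both of the latter pairs. Hence $(X_{<k},B'')$ has the law of $(X_{<k},B_t)$.

Write $R_j=R_{[j]}$, $r'=r_{\{k\},u}(\pi,X_k,B')$ and $r''=r_{[k-1],t}(\pi,X_{<k},B'')$. By Lemma 3(i), the following are functions of $(M,\mathcal L)$:
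$$
\begin{aligned}
\Phi_1&=X_{k,\ell}+\varphi_k+r'\qquad(\text{if }u\le1),\\
\Phi_2&=T_{k-1,\ell}+\textstyle\sum_{j<k}\varphi_j+R_{k-1}+r'',\\
\Phi_3&=T_{k,\ell}+\textstyle\sum_{j\le k}\varphi_j+R_k.
\end{aligned}
$$

**Linearization.** Suppose (4) is applied with $\|\zeta\|^2=(1-\alpha)q_k(z)$. By convexity of $y\mapsto1/y$,
$$
J_{k,\ell}\ge\int_0^1\frac{x\,dz}{xz+q_k(z)}\ge\ln\Big(1+\frac xq\Big)-\frac x{q(x+q)}\int_0^1\omega(z)\,[q_k(z)-q]\,dz,
$$
where
$$\omega(z)=\frac{\kappa}{[(1-\kappa)z+\kappa]^2},\qquad\kappa=\frac q{x+q}.$$
In view of (5), inequality (3) follows from
$$
\sum_{k=2}^N\int_0^1\omega\,(q_k-q)\,dz\le0.\tag{8}
$$
The weight $\omega$ is a decreasing probability density with $\omega(z)\le\kappa/z^2$. Thus $\int\omega f\le\int f$ for increasing $f$, and the reverse holds for decreasing $f$.

### C. Proof of Theorem 1

Put $h=N\kappa x^{3/2}$. We first choose a small absolute constant $h_0\le1$, and then choose $c_0\le h_0$.

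**Case 1: $h\le h_0$.** We prove (8). Let $z_0=1/(1+2\sqrt x)$. For $z\le z_0$ we have $u\le\sqrt x/2\le1/2$. Use the statistic
$$
\Psi=\alpha(T_{k,\ell}-\Phi_2)+(1-\alpha)\begin{cases}\Phi_1,&z\le z_0,\\ \Phi_3-\Phi_2,&z>z_0.\end{cases}
$$
Then $\Psi=X_{k,\ell}+\psi+e$, where
$$
\psi=(1-\alpha)\varphi_k-\alpha\sum_{j<k}\varphi_j,\qquad e=e'-\alpha R_{k-1},
$$
$$
e'=\begin{cases}(1-\alpha)r'-\alpha r'',&z\le z_0,\\(1-\alpha)(R_k-R_{k-1})-r'',&z>z_0.\end{cases}
$$

Let a bar denote conditional expectation given $(\pi,\mathcal L)$. Then $\Psi-\bar\Psi=\xi_\ell+\zeta$ with $\zeta=\psi+e-\bar\psi-\bar e$. We have $\mathbb E[\xi_\ell\zeta]=0$, because $\mathbb E[\varphi_i\xi_\ell]=0$, $e$ has no linear component, and $\xi$ is independent of $(\pi,\mathcal L)$. So (4) applies.

We use the relations
$$\|\psi\|^2=(1-\alpha)(a-a'),\quad\|\bar\psi+\bar e\|^2\ge\tfrac15\|\bar\psi\|^2-\tfrac14\|e\|^2,\quad\|e\|^2\le\tfrac65\alpha^2\|R_{k-1}\|^2+6\|e'\|^2.$$
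Since $\|\zeta\|^2=\|\psi+e\|^2-\|\bar\psi+\bar e\|^2$ and $\alpha\le1/2$, they give
$$
q_k\le a-a'+\frac{3\alpha^2\|R_{k-1}\|^2}{2(1-\alpha)}-\frac{\|\bar\psi\|^2}{5(1-\alpha)}+15\|e'\|^2+4|\mathbb E[\psi e]|.\tag{9}
$$
We bound the last four terms in turn.

*Step 1: the term with $R_{k-1}$.* It vanishes for $k=2$. For $k\ge3$, Lemma 3(ii) bounds it by
$$\frac{3\varepsilon}{2k(N-1)}\le\frac{3\varepsilon}{4N}.\tag{10}$$

*Step 2: the gain from $\bar\psi$.* The variable $\bar\varphi_k$ is a centered function of $(\pi,\hat X)$. For $j<k$, $\bar\varphi_j$ is a function of $(\pi,\hat T)$.

Put $A=\operatorname{Var}X_k$ and $A'=\operatorname{Var}T_{k-1}$. Then $(1-\alpha)x\le A\le A'$, so $\tau\le zA$. Therefore $\|\bar\varphi_k\|^2\ge\sum_ma_m(1-z)^m$.

The variances of $\hat X$ and $\hat T$ are $A-\tau$ and $A'-\tau$. Their covariance is $\tau-\varrho_{[k-1]}\sqrt{AA'}$. For $z\le1/8$, their squared correlation is thus at most $\frac12(8/7)^2<\frac23$. It follows that
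$$\|\bar\psi\|^2\ge\tfrac13(1-\alpha)^2\sum_ma_m(1-z)^m\qquad(z\le1/8).$$
Since $\omega$ is decreasing,
$$
\int_0^1\omega\,\frac{\|\bar\psi\|^2}{5(1-\alpha)}\,dz\ge\frac1{30}\sum_ma_m\int_0^{1/8}(1-z)^m\,dz\ge\frac\lambda{240}.\tag{11}
$$

*Step 3: the size of $e'$.* Put $\varepsilon_k=\|R_k-R_{k-1}\|^2$. These are squared martingale increments, so $\sum_k\varepsilon_k\le\varepsilon$. By Lemma 3(iii), $\|e'\|^2\le2\delta_k(z)$, where
$$
\delta_k(z)=\begin{cases}\varepsilon(3u/N+u^2)+\alpha^2\varepsilon xz,&z\le z_0,\\ \varepsilon_k+\varepsilon x,&z>z_0.\end{cases}
$$
The bound $\omega\le\kappa/z^2$ gives
$$
\int_0^{z_0}\omega u^2\le\frac{\kappa x^2z_0}{1-z_0}\le\frac hN,\qquad\int_0^1\omega\,(xz)^2\le\frac hN,\qquad\int_{z_0}^1\omega\le2\kappa\sqrt x.
$$
Also $(\kappa\sqrt x)^3\le h$ and $\sum_{k\ge2}k^{-2}\le1$. Applying Cauchy–Schwarz to the terms linear in $u$ and $xz$, we get
$$
\sum_k\int_0^1\omega\,\delta_k\le\varepsilon\big(3\sqrt h+h+\sqrt h+2h^{1/3}+2h\big)\le9\varepsilon h^{1/3}.\tag{12}
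$$

*Step 4: the cross term.* Each $\varphi_j$ with $j\le k$ is orthogonal to $R_k$. Those with $j<k$ are orthogonal to $R_{k-1}$ and $r''$, and $\varphi_k$ is orthogonal to $r'$. Apply Lemma 3(iii) to the remaining products with $r'$ and $r''$, using $u\le1/2$ and $t\le z$ respectively. This gives
$$
|\mathbb E[\psi e]|\le|\mathbb E[\varphi_kR_{k-1}]|+4\sqrt{\delta_k(z)\Lambda(z)},\qquad\Lambda(z)=\sum_ma_m\Big(\frac{7+z}8\Big)^m.
$$
Since $\Lambda$ is increasing, $\int\omega\Lambda\le8\lambda$. By (12) and Cauchy–Schwarz,
$$\sum_k\int_0^1\omega\sqrt{\delta_k\Lambda}\le Ch^{1/6}\sqrt{\varepsilon N\lambda}.\tag{13}$$

Only degrees $m\ge2$ contribute to $\mathbb E[\varphi_kR_{k-1}]$. With $\varrho=\varrho_{[k-1]}$, fact (B4) gives
$$|\mathbb E[\varphi_kR_{k-1}]|\le\Big(\varepsilon\sum_{m\ge2}a_m\varrho^{2m}\Big)^{1/2}\le\varrho^2\sqrt{3\varepsilon\lambda},\qquad\varrho^2\le\frac{\rho N}{N-k+1}.$$
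Sum over $k$ and use $\rho\sqrt N(1+\ln N)\le C\rho N^{3/4}\le C\rho^{1/4}$. We obtain
$$\sum_k|\mathbb E[\varphi_kR_{k-1}]|\le C\rho^{1/4}\sqrt{\varepsilon N\lambda}.\tag{14}$$

*Step 5: summation.* Substituting (6) and (10)–(14) into (9) yields
$$
\sum_{k=2}^N\int_0^1\omega\,(q_k-q)\le-\frac\varepsilon8-\frac{N\lambda}{480}+C\big(h^{1/6}+\rho^{1/4}\big)(\varepsilon+N\lambda).
$$
Fix $h_0$ so small that the right side is nonpositive whenever $h,\rho\le h_0$. This proves (8).

**Case 2: $h>h_0$.** Here we prove (3) directly, by comparing with a scheme that discards coordinates.

Put $y=Nx$. Since $\kappa x\le q$, we have $w\ge h>h_0$. Also $y\sqrt x\ge h>h_0$, so $y>h_0/\sqrt x$ and $y^{3/2}>h_0\sqrt N$. Because $1/\rho=1/x+N-1$, one of $1/x$ and $N$ is at least $1/(2\rho)$. Choosing $c_0$ small therefore makes $y$ larger than any prescribed absolute constant.

For $\tau\le x/2$ we have $u\le2\tau\le1$. Apply (4) to $\Phi_1-\hat X_\ell$, with $\zeta=\varphi_k+r'$. By (6) and Lemma 3, $\|\zeta\|^2\le5w(1/N+\tau^2)$. Thus
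$$
J_{k,\ell}\ge f(w):=\int_0^{x/2}\frac{d\tau}{\tau+5w/N+5w\tau^2}\ge\ln\Big(1+\frac y{10w}\Big)-\frac{5w}2.
$$
For $w\le2$, this is at least $\ln y-C$. For $w\ge2$, we have $wf(w)\ge2f(2)$, because $wf(w)$ is increasing. In both cases, for large $y$,
$$
J_{k,\ell}\ge\frac{1+h_0}{1+w}\,(\ln y-C).\tag{15}
$$

Now put $w_1=h_0/2<w$ and take $D'=w_1/(v+w_1)$ in (2). Since $v\le1$,
$$
(2N\ln2)\,b_{\rm sep}(D_\ell)\le\frac{v+w_1}{v+w}\Big[\ln\Big(1+\frac v{w_1}\Big)+(N-1)\ln\Big(1+\frac y{w_1}\Big)\Big]\le(N-1)\frac{1+h_0/2}{1+w}\,(\ln y+C).
$$
For $y$ above an absolute constant, this is at most the sum of the right side of (15) over $k=2,\dots,N$. This proves (3) and the theorem. ∎

### D. Proof of Theorem 2

Here $H\le2$, so $b_{\rm sep}=b_0$, which is the stated formula. We prove (8).

We have $k=2$ and $u=t=xz/(2-z)\le1$, so $\Phi_1$ is available for every $z$. Use $\Psi=\frac12(\Phi_1+T_{2,\ell}-\Phi_2)$. In this proof, put
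$$\psi=\varphi_2-\varphi_1,\qquad e=r'-r'',\qquad Qf=f-\bar f,$$
with the bar as in Appendix C. As there, (4) applies, now with $\zeta=\frac12Q(\psi+e)$. So (8) reads
$$\int_0^1\omega\,\|Q(\psi+e)\|^2\,dz\le\|\varphi_1+\varphi_2\|^2+\varepsilon.\tag{16}$$
All operations preserve total degree, and the estimates in the proof of Lemma 3(iii) apply to each degree separately. We may therefore assume that $\varphi_1,\varphi_2,R$ have a single degree $m$.

Let $p=\tau/\operatorname{Var}X_1=(1+\rho)z/2$. After division by $\operatorname{Var}X_1$, the conditional means of $X_1$ and $X_2$ given $\mathcal L$ have variances $1-p$ and covariance $p-\rho$. Hence, for some $\sigma\in[-1,1]$ not depending on $z$,
$$
a'=\sigma(-\rho)^ma,\qquad\|\bar\psi\|^2=2a\big[(1-p)^m-\sigma(p-\rho)^m\big].
$$
The observation in $\mathcal L$ degrades as $z$ grows. So $\|\bar\psi\|^2$ decreases in $z$, and $\|Q\psi\|^2$ increases.

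By (B3) and $\rho\le1/3$,
$$
c=\frac{\rho^2p}{(1-\rho^2)(1-p)}\le\frac z{12-8z}.
$$
Since $\|e\|^2\le4c\varepsilon$,
$$
\int_0^1\omega\,\|e\|^2\le\big(\tfrac34\ln3-\tfrac12\big)\varepsilon\le\frac\varepsilon3.\tag{17}
$$

*Degree $m=1$.* Here $R=0$ and $a'\ge0$, so $\|Q\psi\|^2\le\|\psi\|^2\le\|\varphi_1+\varphi_2\|^2$.

*Degree $m=2$.* Direct integration gives
$$
\int_0^1\omega\,\|Q\psi\|^2\le\int_0^1\|Q\psi\|^2=\frac{a(1+\rho)}6\big[5-\rho+\sigma(1-5\rho)\big]\le\frac23\,\|\varphi_1+\varphi_2\|^2.
$$
The last inequality is linear in $\sigma$. At $\sigma=1$ it reads $1-\rho^2\le\frac43(1+\rho^2)$, and at $\sigma=-1$ it is equivalent to $\rho\le1/3$. By Minkowski's inequality and (17), the left side of (16) is at most
$$\Big(\sqrt{2/3}\,\|\varphi_1+\varphi_2\|+\sqrt{\varepsilon/3}\Big)^2\le\|\varphi_1+\varphi_2\|^2+\varepsilon.$$

*Degree $m\ge3$.* Since $\|\bar\psi+\bar e\|^2\ge\frac12\|\bar\psi\|^2-\|e\|^2$,
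$$\|Q(\psi+e)\|^2\le\|\psi\|^2+2\mathbb E[\psi e]+2\|e\|^2-\tfrac12\|\bar\psi\|^2.$$
First, $\|\psi\|^2\le\|\varphi_1+\varphi_2\|^2+4\cdot3^{-m}a$.

Next, $\mathbb E[\psi e]=-\mathbb E[\varphi_1r']-\mathbb E[\varphi_2r'']$. Apply (7) with $\hat c=c$, noting that $\rho^2+c(1-\rho^2)=\rho^2/(1-p)\le1/(9-6z)$. This gives
$$2|\mathbb E[\psi e]|\le4\sqrt{a\varepsilon}\,(9-6z)^{-m/2}\le\frac\varepsilon3+12a(9-6z)^{-m}.$$
The $\omega$-integral of the right side is at most $\varepsilon/3+3\cdot3^{-m}a$.

Finally,
$$
\frac12\int_0^1\omega\,\|\bar\psi\|^2\ge a\int_0^1\big[(1-p)^m-|p-\rho|^m\big]dz=\frac{2a\big[1-2(\frac{1-\rho}2)^{m+1}-\rho^{m+1}\big]}{(1+\rho)(m+1)}\ge\frac{5a}{4(m+1)}.
$$
For $m\ge3$ we have $7\cdot3^{-m}\le\frac5{4(m+1)}$. Together with (17), these estimates give (16). ∎

### E. Proof of Theorem 3

The left inequality is Lemma 1.

A Gaussian source with $H\ge N+1$ can be obtained from one with $H=N+1$ by adding an independent exchangeable Gaussian vector whose $N$ components sum to zero. The clients can generate that vector from shared randomness, and the sum is unchanged. Hence every code for $H$ gives a code for $N+1$ with the same rate and distortion.

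By Theorem 1, for $N\ge1/c_0$,
$$
(2\ln2)\,b_{\rm opt}(D)\ge(1-D)\min_{0<D'\le D}g(D'),\qquad g(y)=\frac{\ln(1/y)+(1-\frac1N)\ln[1+N(1-y)]}{1-y}.
$$

We claim that a minimizer satisfies $D'\le C/\ln N$ for large $N$. This is immediate if $D\le1/\ln N$. Otherwise,
$$g(D')\le g(1/\ln N)\le\ln N+\ln\ln N+C.$$
For $y\ge1/2$ we have $g(y)\ge2(1-1/N)\ln(1+N/2)$, which exceeds this bound for large $N$. For $y\le1/2$,
$$g(y)\ge(1+y)\ln N+\ln(1/y)-C.$$
So $\chi=D'\ln N$ satisfies $\chi-\ln\chi\le C$, which proves the claim.

Use the same $D'$ in the definition of $b_{\rm lat}$. Since $(1-D)/(1-D')\le1$,
$$
b_{\rm lat}(D)-b_{\rm opt}(D)\le\frac{\log_2N}{2N}+\frac12\log_2\frac1{1-D'}.
$$
As $D'\le\min\{D,\,C/\ln N\}\le1/2$ for large $N$, the theorem follows. ∎
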